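# Boosting Conditional Probability Estimators Has Sample Cost Quadratic in the Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes instances together with their exact conditional label distributions, which come from a target in a known class. Suppose that $m$ examples suffice, under every instance distribution, to reach average loss $\eta$. We ask how many are needed to reach loss $(1+\theta)\eta$ on all but an $\epsilon$ fraction of instances, with confidence $1-\delta$. For deterministic binary labels, the answer is at most linear in $1/\theta$. We show that for conditional distributions the worst case over classes is
$$\Theta\left(\frac{m\log(1/\epsilon)}{\theta^2\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right)$$
whenever $\eta\le 2/5$ and $\theta,\epsilon,\delta\le 1/128$. The upper bound holds for every norm and number of labels. The lower bound uses two labels and total variation, applies to every learning algorithm, and holds on a single class for all $\theta$. With a fixed number of labels, the quadratic cost requires precise probabilities: if each conditional distribution has at most $2^B$ possible values, then $O(mB/\theta)$ examples suffice for fixed $\epsilon$ and $\delta$.

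## Introduction

Gutfreund, Kontorovich, Levy, and Rosen-Zvi (2014) studied boosting when a training example is a pair $(X,p^X)$, where $p^X$ is the whole conditional distribution of the label. They observed that a base learner with average loss $\eta$ cannot in general be driven to smaller loss. Their algorithm `Adacond` instead turns accuracy on average into accuracy with high probability. If the required accuracy is $(1+\theta)\eta$, then for fixed $\eta$ it fits all but an $\epsilon$ fraction of the sample in $O(\theta^{-2}\log(1/\epsilon))$ rounds. We call $\theta$ the *edge*.

This paper asks what the conversion costs in data. If the base learner consumes $m$ examples, running it in every round suggests a cost proportional to $m/\theta^2$. Binary classification suggests that this is wasteful. There, the existence of the base learner bounds the VC dimension by $O(m/\theta)$, so an algorithm that ignores the base learner pays only linearly in $1/\theta$. One might hope for the same saving with conditional distributions, or even to dispense with the edge.

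We show that both hopes fail. The reason is that the value $p^x$ can say something about other instances. In our example each instance carries a bit, and each pair of instances holds two integers that add up to the product of their bits. A single example then predicts other bits with correlation of order $\theta$, under every distribution, because the noise in the prediction of $y$ from $x$ cancels the noise in the prediction of $x$ from $y$. Yet each example carries only $O(\theta^2)$ information about an unseen bit.

**Main results** Our main result is the lower bound in the abstract (Theorem 4). It is information-theoretic: the learner may know the class and the instance distribution, and may use unlimited computation. One class works for all small $\theta$, so on that class no finite sample size guarantees loss $\eta$ itself with high probability.

A variant of `Adacond` that filters fresh examples matches the lower bound up to a universal constant (Theorem 3). Its guarantee does not depend on the norm, the number of labels, or $\eta$.

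We then bound the precision at which the quadratic cost appears (Theorems 7 and 8). Take two labels, fix $\epsilon,\delta\le1/128$, and let each $p^x$ have at most $2^B$ possible values, with $B$ at least a universal constant. Up to constant factors, the worst-case sample size lies between
$$\frac m\theta\min\left\{\sqrt{\frac{B}{\log B}},\frac1\theta\right\}\qquad\text{and}\qquad\frac m\theta\min\left\{B,\frac1\theta\right\}.$$
Thus the exponent of $1/\theta$ exceeds one exactly when $B$ grows at least as a power of $1/\theta$. We do not determine the exact exponent of $B$.

**Related work** Freund (1995) analyzed the number of rounds needed for boosting by majority, and Alon et al. (2021) reduced it to $\tilde O(1/\theta)$ for simple base classes by using other aggregation rules. Larsen and Ritzert (2022) proved a tight sample bound of order $d/(\theta^2\epsilon)$ for binary boosting at constant confidence; see also da Cunha, Larsen, and Zou (2026). Their parameter $d$ is the VC dimension of the base hypotheses, not the number of examples that the base learner consumes. The latter quantity was studied by Goldman, Kearns, and Schapire (1995). As we recall in Preliminaries, no binary class can force a cost of order $m/\theta^2$.

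For real-valued targets, Hanneke, Kontorovich, and Sadigurschi (2019) combine boosting with sample compression. Attias et al. (2023) use this approach, at constant edge, to characterize realizable regression up to logarithmic factors and changes of scale. Qian and Ge (2026) study aggregation rules for vector-valued boosting. We know of no earlier lower bound, valid for all algorithms, that exceeds the binary cost $m/(\theta\epsilon)$ at constant confidence.

Several of our tools are borrowed. Bartlett, Long, and Williamson (1996) store information in the low-order digits of a real label. Guessing from one of two adjacent integers is the theme of puzzles of Littlewood (1953) and Cover (1987). Our algorithm uses filtering (Freund 1995) with the logistic weights of Bradley and Schapire (2007). For binary labels, da Cunha, Larsen, and Ritzert (2025) also bound the error by the number of examples passed to the base learner, divided by the sample size.

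## Preliminaries

Let $\mathcal X$ be a countable instance space, $\Delta_k$ the set of distributions on $k\ge2$ labels, and $\|\cdot\|$ a norm on $\mathbb R^k$. Targets and hypotheses map $\mathcal X$ to $\Delta_k$. The target $p:x\mapsto p^x$ belongs to a known class $\mathcal P$. Learners may be randomized.

An *$(m,\eta)$-base learner* for $\mathcal P$ maps $m$ examples to a hypothesis $c$, with the following guarantee. For every $p\in\mathcal P$ and every distribution $w$ on $\mathcal X$, if the training instances and $X$ are drawn independently from $w$, then
$$\mathbf E\,\|c(X)-p^X\|\le\eta .$$
Such a learner implements the oracle of Gutfreund et al.: for any weighted sample, some $m$-tuple of its examples yields a hypothesis of weighted loss at most $\eta$.

Throughout, $\eta>0$ and $\tau=(1+\theta)\eta$, with $0<\theta\le1$ unless stated otherwise. For an instance distribution $D$, put
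$$\mathrm{err}(f)=\Pr_{X\sim D}\left[\|f(X)-p^X\|>\tau\right].$$
Let $n_{\mathcal P}(\theta,\epsilon,\delta)$ be the least number of examples with which some learner achieves $\mathrm{err}\le\epsilon$ with probability at least $1-\delta$, for all $p\in\mathcal P$ and all $D$. All implicit constants are universal.

Call a finite set $A\subset\Delta_k$ *wide* if no point of $\Delta_k$ is within $\tau$ of all its elements. A *box* consists of a finite set $I\subset\mathcal X$ and, for each $x\in I$, a wide set $A_x$ with $|A_x|\le k$. A class *shatters* the box if its restriction to $I$ contains $\prod_{x\in I}A_x$.

**Lemma 1.** *If $\mathcal P$ has an $(m,\eta)$-base learner, every box that it shatters has $|I|\le 2m/\theta$.*

*Proof.* By the minimax theorem, each $A_x$ carries a distribution under which every point of $\Delta_k$ has expected loss greater than $\tau$. Draw the values $p^x$, $x\in I$, independently from these distributions, and let $w$ be uniform on $I$. The test point is unsampled with probability at least $1-m/|I|$. Hence $\eta\ge\tau(1-m/|I|)$, which gives $|I|\le m(1+\theta)/\theta$. □

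Suppose that each $p^x$ has only two possible values. Where the pair is not wide, no learning is needed. On the remaining instances we have a binary class of VC dimension $d\le2m/\theta$, and such a class is learnable from $O((d+\log(1/\delta))/\epsilon)$ examples (Hanneke 2016). This is the linear cost mentioned in the Introduction.

Our upper bounds are proved in expectation and then converted by the next lemma. Its proof adapts the martingale argument of Aden-Ali et al. (2023) to randomized learners.

**Lemma 2.** *If a learner $L$ achieves $\mathbf E\,\mathrm{err}\le\epsilon$ from $n$ examples for all $p\in\mathcal P$ and all $D$, then $n_{\mathcal P}(\theta,64\epsilon,\delta)=O(n+\epsilon^{-1}\log(1/\delta))$ for $\delta\le1/2$.*

*Proof.* Extra examples can be ignored, so assume $\epsilon n\ge\ln(3/\delta)$. Draw examples $Z_1,\dots,Z_{2n}$. For $n<t\le2n$, let $F_t$ be the output of $L$ on $n$ uniform draws, with replacement, from $Z_1,\dots,Z_{t-1}$. Let $e_t$ be the probability, over these draws and the coins of $L$, that $F_t$ has loss above $\tau$ on $Z_t$. Put $r_t=\mathbf E[e_t\mid Z_1,\dots,Z_{t-1}]$.

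Condition on the multiset $\{Z_1,\dots,Z_t\}$ and on $Z_{t+1},\dots,Z_{2n}$. This fixes every $e_s$ with $s>t$. Apply the guarantee of $L$ to the empirical distribution of the multiset. A given index is missed by $n$ draws with probability $(1-1/t)^n\ge1/3$, so the conditional mean of $e_t$ is at most $3\epsilon$. Using $\exp(u)\le1+2u$ on $[0,1]$ for $t=n+1,n+2,\dots$ in turn gives
$$\mathbf E\exp\Big(\sum_te_t\Big)\le\exp(6\epsilon n).$$
Conditioning on the past instead, and using $\exp(-u)\le1-u/2$ on $[0,1]$, gives $\mathbf E\exp(\sum_t(r_t/2-e_t))\le1$. By Cauchy–Schwarz, $\mathbf E\exp(\sum_tr_t/4)\le\exp(3\epsilon n)$. Hence $\sum_tr_t\le16\epsilon n$ with probability at least $1-\delta/3$.

On this event, $F_t$ with a uniformly random $t$ has $\mathrm{err}\le32\epsilon$ with probability at least $1/2$. Generate $\lceil\log_2(3/\delta)\rceil$ independent candidates of this kind, so that one of them is this good except with probability $\delta/3$. Return the candidate with the fewest errors on $O(\epsilon^{-1}\log(1/\delta))$ fresh examples. By the multiplicative Chernoff bound, it has $\mathrm{err}\le64\epsilon$ except with a further probability $\delta/3$. □

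## The boosting algorithm

The algorithm appears in Figure 1. It measures loss in the capped metric
$$\rho(u,v)=\min\left\{\frac{\|u-v\|}{9\tau},1\right\}.$$
The scores $z_t(x)$ are defined for every $x$, but the algorithm evaluates them only on training examples.

```
Input: n examples, an (m,η)-base learner, an edge θ, a number of rounds T
Initialize: λ := θ/36 and z_0(x) := -λ²T/2;
            split the examples into T batches of size ⌊n/T⌋
For t = 1 to T:
  1. keep each example x of batch t independently,
     with probability 1/(1 + exp(-z_{t-1}(x)))
  2. if at least m are kept, the round is active:
       run the base learner on the first m of them to get c_t
       z_t(x) := z_{t-1}(x) + λ² + λ(ρ(c_t(x), p^x) - 1/9)
  3. otherwise z_t(x) := z_{t-1}(x) + λ²
Output, at a point x: list the predictions c_t(x) of the active rounds;
  let c* be an entry with the least total ρ-distance to the others;
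  replace by c* every entry at norm distance more than 6τ from c*;
  return the average f(x) of the list (anything, if the list is empty)
```

Figure 1: Boosting conditional probability estimators by filtering.

**Theorem 3.** *Suppose that $\mathcal P$ has an $(m,\eta)$-base learner, and put $\Gamma=\lambda^2T/2$. For every norm and every $k$, the output of Figure 1 satisfies*
$$\mathbf E\,\mathrm{err}(f)\le\frac{e^{-\Gamma}}{\Gamma}+\frac{4mT}{n}.$$
*Consequently, for $\epsilon,\delta\le1/2$,*
$$n_{\mathcal P}(\theta,\epsilon,\delta)=O\left(\frac{m\log(1/\epsilon)}{\theta^2\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right).$$

*Proof.* We first examine the output rule. Suppose that the listed predictions have average $\rho$-distance at most $1/9$ from $p^x$. Their average pairwise distance is then at most $2/9$, and so is their average distance from $c^*$. Thus $\rho(c^*,p^x)\le1/3$, that is, $\|c^*-p^x\|\le3\tau$.

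An entry $c$ that is not replaced lies within $9\tau$ of $p^x$, so its loss is $9\tau\rho(c,p^x)$. An entry that is replaced lies more than $3\tau$ from $p^x$, so its replacement has loss at most $9\tau\rho(c,p^x)$. By convexity, $\|f(x)-p^x\|\le\tau$. Since
$$z_T(x)=\Gamma+\lambda\sum_{t\text{ active}}\left(\rho(c_t(x),p^x)-\tfrac19\right),$$
we conclude that $z_T(x)\ge\Gamma$ wherever $f$ has loss above $\tau$.

Let $\varphi(z)=\ln(1+e^z)$ and $\Phi_t=\mathbf E_{X\sim D}\,\varphi(z_t(X))$. Then $\mathrm{err}(f)\le\Phi_T/\Gamma$ and $\Phi_0\le e^{-\Gamma}$. For $|v|\le1$,
$$\varphi(z+v)-\varphi(z)=\ln\left(1+\varphi'(z)(e^v-1)\right)\le\varphi'(z)(v+v^2).\tag{1}$$

Fix the history before round $t$. An example $x$ is kept with probability $\varphi'(z_{t-1}(x))$. Let $\alpha$ be the mean of this probability under $D$, and let $w$ be the law of a kept instance.

Given that the round is active, the base learner receives $m$ independent draws from $w$. Its expected $\rho$-loss under $w$ is therefore at most $\eta/(9\tau)\le1/9-2\lambda$. The increment $v=z_t-z_{t-1}$ has $|v|\le\lambda$ and expected $w$-mean at most $-\lambda^2$. By (1), an active round does not increase $\Phi$ in expectation.

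An inactive round increases $\Phi$ by at most $2\lambda^2\alpha$. With $n_0=\lfloor n/T\rfloor$, we have
$$\alpha\Pr[\mathrm{Bin}(n_0,\alpha)<m]\le\frac{m}{n_0+1}\le\frac{mT}{n}.$$
Indeed, the left side is the probability that the last of $n_0+1$ trials succeeds and at most $m$ succeed in all, so the first inequality follows by symmetry. Summing over the rounds gives $\mathbf E\,\Phi_T\le e^{-\Gamma}+4\Gamma mT/n$, which proves the first claim.

The choices $T=\lceil2\lambda^{-2}\ln(2/\epsilon)\rceil$ and $n\ge8mT/\epsilon$ give expected error at most $\epsilon$. Replace $\epsilon$ by $\epsilon/64$ and apply Lemma 2. □

## Lower bounds

In this section $k=2$ and the norm is total variation. We identify a distribution with the probability of the first label, so the loss is an absolute difference.

**Theorem 4.** *For every $m\ge1$ and $0<\eta\le2/5$ there is a countable class $\mathcal P^*$ with an $(m,\eta)$-base learner such that, for all $\theta,\epsilon,\delta\in(0,1/128]$,*
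$$n_{\mathcal P^*}(\theta,\epsilon,\delta)=\Omega\left(\frac{m\log(1/\epsilon)}{\theta^2\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right).$$
*In particular, $n_{\mathcal P^*}(0,\epsilon,\delta)=\infty$ for these $\epsilon$ and $\delta$.*

Remark: For fixed $\eta$, the first term is $m/\epsilon$ times the bound on the number of rounds of `Adacond`. That number therefore limits even algorithms that do no boosting.

### The construction

Let $\mathcal X=\{0,1,2,\dots\}$. For integers $K\ge m$, $\ell\ge2$ and $N\ge2$, divide $\{1,\dots,KN\}$ into $K$ *blocks* of size $N$, and set
$$\beta=\frac{m}{24K\ell},\qquad a=2\eta(1+\beta),\qquad\zeta=\eta\beta^2 .$$
Since $\beta\le1/48$, we have $a+\zeta<1$.

A *configuration* assigns a bit $b_x$ to each point of a block, and an integer *share* $s_{xy}$ to each ordered pair of distinct points in the same block, subject to
$$|s_{xy}|<\ell,\qquad s_{xy}+s_{yx}=b_xb_y .\tag{2}$$
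The *row* of $x$ is $s_x=(s_{xy})_y$. Points outside the blocks have bit $0$ and an empty row. The configuration defines the target
$$p^x=a\,b_x+\mathrm{code}(K,\ell,N,s_x),\qquad 0<\mathrm{code}(K,\ell,N,s_x)\le\zeta .$$
There are countably many possible arguments. We may therefore choose the codes one at a time so that the number $p^x$ always determines $(K,\ell,N,b_x,s_x)$.

Let $\mathcal P(K,\ell,N)$ be the finite class of these targets, and let $\mathcal P^*$ be the union over all $K,\ell,N$.

**Lemma 5.** *The class $\mathcal P^*$ has an $(m,\eta)$-base learner.*

*Proof.* Put $\sigma_x=2b_x-1$. For $x\ne y$ in one block define
$$t_{xy}=4s_{xy}-2b_x+\tfrac12,$$
and let $t_{xx}=\frac12$. By (2), $|t_{xy}|\le4\ell$ and $t_{xy}+t_{yx}=\sigma_x\sigma_y$, including when $x=y$. The function $g_x(y)=\sigma_xt_{xy}/(4\ell)$ takes values in $[-1,1]$ and can be computed from the example $(x,p^x)$. If $X$ and $Y$ are independent draws from *any* distribution on a block, symmetry gives
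$$\mathbf E[\sigma_Yg_X(Y)]=\frac{\mathbf E[\sigma_X\sigma_Y(t_{XY}+t_{YX})]}{8\ell}=\frac1{8\ell}.\tag{3}$$

The learner reads $(K,\ell,N)$ from any example and predicts exactly outside the blocks. On a block it predicts $a(1+g(y))/2$. Here $g=g_x$ for the first sampled point $x$ of the block, and $g=0$ if there is none. The loss at $y$ is at most $a(1-\sigma_yg(y))/2+\zeta$.

Let $w_1,\dots,w_K$ be the masses of the blocks under $w$, and let $w_0$ be the remaining mass. By (3), the expected loss is at most
$$\frac a2\left(1-\frac{H}{8\ell}\right)+\zeta,\qquad\text{where}\quad H=\sum_{j=0}^Kw_j\left(1-(1-w_j)^m\right).$$
The inequality $(1-u)^m\le1/(1+mu)$ and Cauchy–Schwarz give
$$H\ge\sum_{j=0}^K\frac{mw_j^2}{1+mw_j}\ge\frac{m}{K+1+m}\ge\frac m{3K}.$$
The expected loss is thus at most $\eta(1+\beta)(1-\beta)+\eta\beta^2=\eta$. □

### Bounding the information in a sample

**Lemma 6.** *Let $0<q\le1/16$, $N\ge10\ell^2/q^2$, $\theta\le\beta/2$, $\epsilon\le q/8$ and $\delta\le1/8$. Then*
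$$n_{\mathcal P(K,\ell,N)}(\theta,\epsilon,\delta)\ge\frac{K\ell^2}{40\,\epsilon}\ln\frac1{8q}.$$

*Proof.* We begin with two distributions for the shares. Let $\psi(j)=\max\{\ell-|j|,0\}$ for $j\in\mathbb Z$, and put
$$P_0(j)=\frac{\psi(j)^2}{W_0},\qquad P_1(j)=\frac{\psi(j)\psi(j-1)}{W_1}.$$
The normalizing constants satisfy $W_0=(2\ell^3+\ell)/3$ and $W_0-W_1=\frac12\sum_j(\psi(j)-\psi(j-1))^2=\ell$. The law $P_i$ is invariant under $j\mapsto i-j$, and the support of $P_1$ lies inside that of $P_0$. Summing over the latter,
$$\sum_j\frac{P_1(j)^2}{P_0(j)}\le\frac{W_0^2}{W_1^2}=\left(1+\frac{3}{2\ell^2-2}\right)^2\le1+\frac5{\ell^2}.\tag{4}$$

Choose a random configuration as follows. The bits are independent, each equal to $1$ with probability $q$. Given the bits, independently for each pair $x<y$ in a block, draw $s_{xy}$ from $P_{b_xb_y}$ and set $s_{yx}=b_xb_y-s_{xy}$. By the invariance above, $s_{yx}$ also has law $P_{b_xb_y}$, and (2) holds. Let $D$ spread mass $\mu=8\epsilon/q$ uniformly over the $KN$ block points and put the rest on the point $0$.

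Suppose that a learner succeeds with a number $n$ of examples smaller than the claimed bound. Let $f$ be its output, and define two sets of block points:
$$F=\{y:f(y)\ge a-\tau\},\qquad O=\{y:b_y=1\}.$$
The assumption $\theta\le\beta/2$ gives $2\tau+\zeta<a$, so $F$ and $O$ agree wherever $f$ has loss at most $\tau$. Hence, with probability at least $7/8$, they differ in at most $qKN/8$ points. Since $qKN\ge640$, Chebyshev's inequality shows that $|O|$ is within $qKN/8$ of $qKN$ with probability at least $7/8$. With probability at least $3/4$, therefore,
$$|F|\le\tfrac54qKN\qquad\text{and}\qquad|F\cap O|\ge\tfrac34qKN .$$

Let $Y$ be an independent uniform block point. Let $E$ be the event that $Y\in F$, that $|F|\le\frac54qKN$, and that $Y$ was not sampled. The event that $Y$ was sampled is independent of $b_Y$ and has probability at most
$$\frac{n\mu}{KN}\le\frac{\ell^2}{5qN}\ln\frac1{8q}\le\frac1{16}.$$
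It follows that
$$\Pr[E\mid b_Y=1]\ge\frac9{16}-\frac1{16}=\frac12,\qquad\Pr[E\mid b_Y=0]\le\frac{5q}{4(1-q)}\le2q.\tag{5}$$

We now show that the sample cannot separate the two cases this well. Let $\mathcal G$ consist of $Y$, the sampled instances, the coins of the learner, all bits other than $b_Y$, and all shares between points other than $Y$. Then $\mathcal G$ is independent of $b_Y$. If $Y$ was sampled, $E$ fails. Otherwise, $E$ is determined by $\mathcal G$ and the shares $s_{xY}$ of the sampled points $x$ in the block of $Y$.

Given $\mathcal G$ and $b_Y$, these shares are independent, with laws $P_{b_xb_Y}$. Only those with $b_x=1$ depend on $b_Y$. Let $r$ count the distinct sampled points $x\ne Y$ in the block with $b_x=1$. By Cauchy–Schwarz and (4),
$$\Pr[E\mid\mathcal G,b_Y=1]^2\le\Pr[E\mid\mathcal G,b_Y=0]\,(1+5/\ell^2)^r .$$
Each draw falls in the block of $Y$ with probability $\mu/K$. Averaging first over the bits and then over the draws gives
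$$\mathbf E\,(1+5/\ell^2)^r\le\left(1+\frac{5q\mu}{K\ell^2}\right)^n\le\exp\left(\frac{40\,\epsilon n}{K\ell^2}\right)<\frac1{8q}.$$
A second application of Cauchy–Schwarz, over $\mathcal G$, yields $\Pr[E\mid b_Y=1]^2<2q/(8q)=1/4$. This contradicts (5). □

*Proof of Theorem 4.* Lemma 5 supplies the base learner. Apply Lemma 6 with $K=m$, $\ell=\lfloor1/(48\theta)\rfloor\ge2$, $q=8\epsilon$ and $N$ large enough. It gives
$$n_{\mathcal P^*}(\theta,\epsilon,\delta)\ge\frac{m\ell^2}{40\,\epsilon}\ln\frac1{64\epsilon}=\Omega\left(\frac{m\log(1/\epsilon)}{\theta^2\epsilon}\right).$$

For the second term, take two configurations in the same subclass with all shares zero. In one, all bits vanish. In the other, only $b_1$ equals $1$. The targets agree except at the point $1$, where they differ by $a>2\tau$. Put mass $2\epsilon$ on that point and the rest on $0$. Any learner fails on one of the two targets with probability at least $(1-2\epsilon)^n/2$, which forces $n\ge\ln(1/(2\delta))/(4\epsilon)$.

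The last assertion follows by letting $\theta\to0$. □

Remark: With more labels, the construction needs no long digit expansions. Instead of adding a code, move mass $\zeta$ from the second label to a label that names $(K,\ell,N,s_x)$. For each finite subclass, the proofs of Lemmas 5 and 6 are unchanged.

## Bounded precision

Say that $\mathcal P$ is a *$B$-bit class*, where $B\ge1$, if $|\{p^x:p\in\mathcal P\}|\le2^B$ for every $x$. The lower bound above uses a number of bits that is polynomial in $1/\theta$ when $\epsilon$ is fixed. For a fixed number of labels, polynomial growth is necessary.

**Theorem 7.** *For every norm and every $k$, a $B$-bit class with an $(m,\eta)$-base learner satisfies, for $\epsilon,\delta\le1/2$,*
$$n_{\mathcal P}(\theta,\epsilon,\delta)=O\left(\frac{km\,(kB+\log(1/\epsilon))}{\theta\epsilon}+\frac{\log(1/\delta)}{\epsilon}\right).$$

Remark: The learner is a one-inclusion rule (Haussler, Littlestone, and Warmuth 1994) and need not be efficient. For $k=2$, boxes correspond to the scaled Natarajan dimension of Simon (1997). The counting follows Pajor (1985) and the multivalued argument of Daniely, Schapira, and Shahaf (2015).

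*Proof.* Put $d=2m/\theta$, let $n\ge d$, and fix a set $S$ of at most $n$ instances. For $V\subseteq\mathcal P|_S$, $v\in V$ and $x\in S$, define
$$V(v,x)=\{v'(x):v'\in V,\ v'=v\text{ on }S\setminus\{x\}\}.$$
Call $x$ *ambiguous* for $v$ in $V$ if this set is wide.

We claim that if $V$ is nonempty and each of its elements has at least $j$ ambiguous points, then $V$ shatters at least $(k/(k-1))^j$ boxes. For $j=0$ the empty box suffices.

For $j>0$, choose a wide set $V(v,x)$. By Helly's theorem in dimension $k-1$, it has a wide subset $A$ with $2\le|A|\le k$. For $u\in A$ let $V_u=\{v'\in V:v'(x)=u\}$, and let $\mathcal B_u$ be the set of boxes shattered by $V_u$. None of these boxes involves $x$. Passing to $V_u$ does not change the sets $V(v',y)$ with $y\ne x$, so by induction $|\mathcal B_u|\ge(k/(k-1))^{j-1}$.

The class $V$ shatters every box in the union of the $\mathcal B_u$. It also shatters the extension by $(x,A)$ of every box in their intersection. The number of boxes that it shatters is therefore at least
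$$\Big|\bigcup_u\mathcal B_u\Big|+\Big|\bigcap_u\mathcal B_u\Big|\ge\frac1{|A|-1}\sum_u|\mathcal B_u|\ge\left(\frac k{k-1}\right)^j,$$
which proves the claim.

By Lemma 1, at most $(en/d)^d2^{Bkd}$ boxes on $S$ are shattered. Since $\ln(k/(k-1))\ge1/k$, every nonempty $V$ has an element with at most
$$M=kd\left(kB+\ln(en/d)\right)$$
ambiguous points. We can thus order $\mathcal P|_S$ as $v_1,v_2,\dots$ so that $v_i$ has at most $M$ ambiguous points in $V_i=\{v_i,v_{i+1},\dots\}$. Fix such an order for each $S$.

Given $n-1$ examples and a test point $x$, let $S$ consist of all their instances. If $x$ was sampled, return its value. Otherwise, take the least $i$ such that $v_i$ agrees with the examples and $x$ is not ambiguous for $v_i$ in $V_i$. The last consistent element qualifies, so $i$ exists. Return a point within $\tau$ of all of $V_i(v_i,x)$.

Suppose that the target restricts to $v_j$, and that $x$ is not ambiguous for $v_j$ in $V_j$. Then $i\le j$, so $v_j(x)\in V_i(v_i,x)$ and the loss is at most $\tau$. By exchangeability, the expected error is at most $M/n$. This is at most $\epsilon/64$ for some $n=O(kd(kB+\log(1/\epsilon))/\epsilon)$, and Lemma 2 completes the proof. □

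Conversely, using more and smaller blocks in our construction shows that any polynomial number of bits already raises the exponent of $1/\theta$.

**Theorem 8.** *Let $m\ge1$, $0<\eta\le2/5$, $\theta\le1/128$ and $B\ge2^{15}$. For two labels and total variation, there is a $B$-bit class with an $(m,\eta)$-base learner such that, for all $\epsilon,\delta\le1/128$,*
$$n_{\mathcal P}(\theta,\epsilon,\delta)=\Omega\left(\frac{m}{\theta\epsilon}\min\left\{\sqrt{\frac B{\log B}},\frac1\theta\right\}\right).$$

*Proof.* Let $\ell$ be the largest integer with $\ell\le1/(48\theta)$ and $2560\,\ell^2\log_2(2\ell)\le B$. Then $\ell\ge2$, and $\ell$ is within a constant factor of the minimum in the statement. Put $N=2560\,\ell^2$ and $K=\lfloor m/(48\theta\ell)\rfloor\ge m$, so that $\theta\le\beta/2$.

In $\mathcal P(K,\ell,N)$ each instance has at most $2(2\ell)^{N-1}\le2^B$ possible values, and Lemma 5 supplies the base learner. Lemma 6 with $q=1/16$ gives a lower bound of $\Omega(K\ell^2/\epsilon)=\Omega(m\ell/(\theta\epsilon))$. □
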